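\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{A}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{observation}{Observation}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{Supp}

\title{Outlier-robust Estimation of a Sparse Linear Model Without Invexity:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barik and Honorio (2023) state that their invex relaxation of outlier-robust lasso selects clean samples and recovers a sparse regression vector with its support. We show that this theorem is false as printed, even when there are no outliers. We then give a short, self-contained proof of a corrected version. When few clean samples are discarded, it keeps the original regularizer and error bound, and it needs $\Omega(k^2\log p)$ samples in place of $\Omega(k^3\log^2p)$. Explicit instances show that each added hypothesis is needed. The proof uses neither invexity nor semidefinite duality.
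\end{abstract}

\section{Introduction}

A classical way to protect a regression against outliers is to fit only the $m$ samples with the smallest residuals \citep{rou84}. \citet{acg13} combined this idea with an $\ell_1$ penalty, and \citet{yla18} proved error bounds for the resulting estimator. Recovering the support is more delicate. \citet{ccm13} showed that, under arbitrary corruption, both convex methods and brute-force subset selection can fail at it.

\citet{bh23} lift the trimmed problem to a matrix variable. Their main theorem says that the solution selects only clean samples, has rank one, and estimates the regression vector with the right support. Their argument follows \citet{bh22}. It constructs a semidefinite dual certificate, computes its inertia, proves incoherence of the sample covariance, and invokes invexity to obtain global optimality. Later, \citet{mbh26a,mbh26b} studied related non-convex estimators under heavy tails and strong contamination. We know these two papers only through their abstracts, so our comparisons are with the 2023 paper.

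That theorem cannot be proved at its printed strength, because it has counterexamples. Three observations lead to a correct statement and a shorter argument.

\begin{observation}
The lifting changes only the penalty. Testing the matrix variable against one sign vector reduces the problem to trimmed least squares with penalty $\lambda(1+\|\theta\|_1)^2$.
\end{observation}
\begin{observation}
The discarded clean samples are chosen after the noise is seen, and this biases the fit. Concentration must hold for all selections at once, and $\lambda$ must cover the bias.
\end{observation}
\begin{observation}
Incoherence of the sample covariance is not needed. Its deviation from the population covariance can be absorbed into the noise.
\end{observation}

The tools are standard. We use the primal-dual witness of \citet{wai09}, applied to the same restricted vector problem as in \citet{bh22,bh23}. The sign vector also appears in their dual certificate. Entrywise comparison with a population matrix goes back at least to \citet{vdgb09} and \citet{rwry11}. Union bounds over retained subsets are used, for example, by \citet{bjk15}.

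\paragraph{Contributions.}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item We prove the conclusions of \citet{bh23} for every global minimizer and any number of outliers (Theorem~\ref{thm:main}(a)). We add a bound on the number of discarded clean samples and an explicit loss gap for the outliers. Equality of supports also requires a minimum signal, and integrality of all optimal weights requires the absence of ties.
\item Under the smaller loss gap that appears inside their proof, we show that the point they construct is a local minimizer (Theorem~\ref{thm:main}(b)).
\item We show that none of the additions can be dropped (Section~\ref{sec:examples}). On these instances, our loss gap is optimal up to a constant and our bound on discarded samples is optimal up to a logarithm.
\end{enumerate}

\section{Data generative process}

There are $n$ samples $(X_i,y_i)\in\real^p\times\real$, with $p\ge2$. The target $\theta^*$ has support $S$ of size $k\ge1$, and $\|\theta^*\|_1\le M$. For every sample, write
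\[
e_i=y_i-\inner{X_i}{\theta^*},\qquad f_i(\theta)=(y_i-\inner{X_i}{\theta})^2 .
\]

\paragraph{Clean model.} Samples $1,\dots,r$ are i.i.d. In each of them, $X_i$ and $e_i$ are independent and centered, $\E X_iX_i^T=\Sigma$, and for some $\sigma,\sigma_e>0$,
\[
\E\exp(tX_{ij})\le\exp(\sigma^2t^2/2),\qquad \E\exp(te_i)\le\exp(\sigma_e^2t^2/2)\qquad(t\in\real,\ j\le p).
\]
This is how $\sigma$ is used in the proofs of \citet{bh23}. If it is meant for the standardized coordinates, replace it by $\sigma\max_j\sqrt{\Sigma_{jj}}$. Put $\bar e=\max_{i\le r}|e_i|$.

\paragraph{$\rho$-Outlier model.} The samples $o>r$ may depend on the clean data in any way, subject to
\[
e_o^2\ge\bar e^{\,2}+\rho\qquad\text{for a given }\rho>0 .
\]

\section{Invex relaxation}

Fix $1\le m\le r$ and $\lambda>0$. Let $A_i=(X_i^T,-y_i)^T(X_i^T,-y_i)$. The estimator of \citet{bh23} solves
\begin{equation}\label{eq:P}
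\begin{aligned}
\min_{b,\vartheta}\quad & h(b,\vartheta)=\sum_{i=1}^n b_i\inner{A_i}{\vartheta}+\lambda\|\vartheta\|_1\\
\text{such that}\quad & \vartheta\succeq0,\quad\vartheta_{p+1,p+1}=1,\quad b\in[0,1]^n,\quad\textstyle\sum_ib_i\ge m,
\end{aligned}
\end{equation}
where $\|\vartheta\|_1$ is the entrywise norm. A \emph{solution} means a global minimizer. One exists because the feasible set is closed and $h\ge\lambda\|\vartheta\|_1$ on it.

Write $L(\theta)=(\theta^T,1)^T(\theta^T,1)$, and let $\one_J$ be the indicator vector of a set $J$. Then
\[
h(\one_J,L(\theta))=F_J(\theta):=\sum_{i\in J}f_i(\theta)+\lambda(1+\|\theta\|_1)^2 .
\]
The next two lemmas handle the two variables of \eqref{eq:P} separately.

\begin{lemma}\label{lem:weights}
Let $a_1,\dots,a_n\ge0$, let $J$ index $m$ smallest among them, and let $\nu=\max_{i\in J}a_i$. Then $\one_J$ minimizes $\sum_ib_ia_i$ over feasible $b$, and every minimizer has $b_j=0$ whenever $a_j>\nu$.
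\end{lemma}
\begin{proof}
All terms on the right of the following identity are non-negative:
\[
\sum_ib_ia_i-\sum_{i\in J}a_i=\sum_{i\in J}(1-b_i)(\nu-a_i)+\sum_{j\notin J}b_j(a_j-\nu)+\nu\Big(\sum_ib_i-m\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lift}
Every feasible $\vartheta$ equals $L(\theta)+\left[\begin{smallmatrix}D&0\\0&0\end{smallmatrix}\right]$ for some $\theta\in\real^p$ and $D\succeq0$, and
\[
h(b,\vartheta)\ge h(b,L(\theta))+\sum_ib_iX_i^TDX_i+\lambda\sum_{j:\,\theta_j=0}D_{jj}.
\]
\end{lemma}
\begin{proof}
Let $(\theta^T,1)^T$ be the last column of $\vartheta$. The Schur complement $D$ of the last entry is positive semidefinite, and $\inner{A_i}{\vartheta}=f_i(\theta)+X_i^TDX_i$. Let $s\in\{-1,0,1\}^p$ be the sign vector of $\theta$. Then
\[
\|\theta\theta^T+D\|_1\ge s^T(\theta\theta^T+D)s+\sum_{j:\,\theta_j=0}D_{jj}\ge\|\theta\|_1^2+\sum_{j:\,\theta_j=0}D_{jj}.
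\]
The last row and column add $2\|\theta\|_1+1$ to $\|\vartheta\|_1$.
\end{proof}

\paragraph{Limitations of invexity.} The KKT conditions imply global optimality when the objective and the constraints are invex for a common kernel (\citealp{han81}; see also \citealp[Section 2.3]{nis25}). \citet{bh23} check only the objective. Example~\ref{ex:gap} shows that \eqref{eq:P} can have local minimizers that are not global, so we compare objective values directly.

\section{Estimation and support recovery}

Let $\calJ$ be the family of $m$-element subsets of $\{1,\dots,r\}$. We keep the two assumptions on $\Sigma$ made by \citet{bh23}, except that their upper bound $\Sigma_{SS}\preceq\alpha_2I$ is not needed.

\begin{assumption}\label{as:pd}
$\Sigma_{SS}\succeq\alpha_1I$ for some $\alpha_1>0$.
\end{assumption}
\begin{assumption}\label{as:inc}
Every row of $\Sigma_{S^cS}\Sigma_{SS}^{-1}$ has $\ell_1$-norm at most $1-\kappa$, for some $\kappa\in(0,1]$.
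\end{assumption}

The printed theorem \citep[Theorem 4.3 and Appendix A.1]{bh23} assumes in addition only that $\lambda\ge64\sigma\sigma_e\kappa^{-1}\sqrt{m\log p}$ and $m=\Omega(k^3\log^2p)$. It asserts that, with probability $1-O(1/p)$, the solution is $(\one_J,L(\widehat\theta))$ with $J\in\calJ$, $\supp(\widehat\theta)=S$ and
\[
\|\widehat\theta-\theta^*\|_2\le\delta_m:=(2+M)\frac{2\lambda\sqrt k}{\alpha_1m}.
\]
Their Lemma 4.6 further asks for $\rho$ to be sufficiently large.

To state the correction, put $d=r-m+1$ and
\[
N=\max\Big\{\sqrt{m\log p},\ d\big(1+\log\tfrac rd\big)\Big\},\qquad B=\max_{i\le n}\|X_i\|_\infty,\qquad R=2M+\bar e\sqrt{m/\lambda}.
\]
We require
\begin{equation}\label{eq:tuning}
\lambda\ge\frac{64\sigma\sigma_e}{\kappa}N,\qquad m\ge\frac{128\sigma^2k}{\kappa\alpha_1}N .
\end{equation}
When $N=\sqrt{m\log p}$, these are the printed condition on $\lambda$ and the bound $m\ge(128\sigma^2/\kappa\alpha_1)^2k^2\log p$.

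\begin{theorem}\label{thm:main}
Assume A\ref{as:pd}, A\ref{as:inc} and \eqref{eq:tuning}. With probability at least $1-8/p$, the following hold for every set of $\rho$-outliers.
\begin{enumerate}
\item[(a)] If $\rho>4BR(BR+\bar e)$, or if there are no outliers, then every solution $(\hat b,\widehat\vartheta)$ of \eqref{eq:P} has two properties.
\begin{enumerate}
\item[1.] The vector $\hat b$ vanishes on the outliers, and $(\one_J,\widehat\vartheta)$ is a solution for some $J\in\calJ$. If $r=m$ or the law of the noise has no atoms, then $\hat b=\one_J$.
\item[2.] $\widehat\vartheta=L(\widehat\theta)$ has rank one, $\supp(\widehat\theta)\subseteq S$ and $\|\widehat\theta-\theta^*\|_2\le\delta_m$. In particular, if $\min_{j\in S}|\theta_j^*|>\delta_m$, then $\widehat\theta$ has the support and signs of $\theta^*$.
\end{enumerate}
\item[(b)] If $\rho\ge m\alpha_1\delta_m^2+2\delta_m|e_o|\,\|(X_o)_S\|_2$ for every outlier $o$, then \eqref{eq:P} has a local minimizer $(\one_J,\widehat\vartheta)$ with $J\in\calJ$ and property 2.
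\end{enumerate}
\end{theorem}

The gap in (b) follows from the one at the end of Appendix A.4 of \citet{bh23}, which has $\alpha_2$ in place of $\alpha_1$ and an extra factor $4/3$. The proof of the theorem uses one probabilistic lemma and one deterministic lemma, both proved in the appendix.

\subsection{Concentration for all selections}

For $J\in\calJ$, let $G^J=\frac1m\sum_{i\in J}X_iX_i^T$ and $w^J=\frac1m\sum_{i\in J}e_iX_i$.

\begin{lemma}\label{lem:conc}
Under A\ref{as:pd} and \eqref{eq:tuning}, with probability at least $1-8/p$, all $J\in\calJ$ satisfy
\begin{equation}\label{eq:good}
\|w^J\|_\infty\le\frac{\kappa\lambda}{4m},\qquad\max_{j,l}|G^J_{jl}-\Sigma_{jl}|\le\frac{\kappa\alpha_1}{8k},
\end{equation}
and all $i\le r$ satisfy $\|e_iX_i\|_\infty\le\lambda/4$.
\end{lemma}

\subsection{Strict dual feasibility}

Once the selection is fixed, a witness in $\real^p$ determines the optimal matrix.

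\begin{lemma}\label{lem:fixed}
Assume A\ref{as:pd} and A\ref{as:inc}, and let $J\in\calJ$ satisfy \eqref{eq:good}. Then $h(\one_J,\cdot)$ has a unique feasible minimizer, of the form $L(\theta^J)$. The error $\Delta=\theta^J-\theta^*$ is supported in $S$, and
\[
\|\Delta\|_2\le\delta_m,\qquad m\Delta^TG^J\Delta\le\tfrac54(1+M)\lambda\sqrt k\,\delta_m .
\]
\end{lemma}

\subsection{Assembling the solution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:conc}, so that Lemma~\ref{lem:fixed} applies to every $J\in\calJ$.

\emph{Part (a).} Let $(\widehat\theta^T,1)^T$ be the last column of $\widehat\vartheta$. By Lemma~\ref{lem:lift}, $(\hat b,L(\widehat\theta))$ is also a solution. Comparing it with $(\one_{\{1,\dots,m\}},L(\theta^*))$ gives
\[
\lambda(1+\|\widehat\theta\|_1)^2\le m\bar e^{\,2}+\lambda(1+M)^2,\qquad\text{hence}\qquad\|\widehat\theta-\theta^*\|_1\le R .
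\]
Thus each residual moves by at most $BR$ between $\theta^*$ and $\widehat\theta$. The gap condition gives $|e_o|>\bar e+2BR$ for every outlier. So at $\widehat\theta$ every outlier has a larger loss than every clean sample, and Lemma~\ref{lem:weights} shows that $\hat b$ vanishes on the outliers.

Now apply Lemma~\ref{lem:weights} to the clean samples alone, with $a_i=\inner{A_i}{\widehat\vartheta}$. It gives $J\in\calJ$ such that $(\one_J,\widehat\vartheta)$ is a solution. By Lemma~\ref{lem:fixed}, $\widehat\vartheta=L(\theta^J)$, which proves property 2.

It remains to exclude ties. If $r=m$, then $\hat b=\one_J$ by feasibility. Suppose instead that the noise has no atoms. For fixed $J$, condition \eqref{eq:good}, the vector $\theta^J$ and the level $\nu_J=\max_{i\in J}f_i(\theta^J)$ depend only on the samples in $J$. Given these samples and $X_j$, for a clean $j\notin J$, the equation $f_j(\theta^J)=\nu_J$ confines $e_j$ to two values. Almost surely, it therefore fails for all pairs $(J,j)$. Lemma~\ref{lem:weights} then shows that $\hat b$ vanishes outside $J$, so $\hat b=\one_J$.

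\emph{Part (b).} Choose $J\in\calJ$ to minimize $F_J(\theta^J)$, and let $\Delta=\theta^J-\theta^*$. For $i\in J$ and an outlier $o$,
\begin{align*}
f_i(\theta^J)&\le e_i^2+m\Delta^TG^J\Delta+\tfrac\lambda2\|\Delta\|_1<\bar e^{\,2}+2(2+M)\lambda\sqrt k\,\delta_m=\bar e^{\,2}+m\alpha_1\delta_m^2,\\
f_o(\theta^J)&\ge\bar e^{\,2}+\rho-2\delta_m|e_o|\,\|(X_o)_S\|_2\ge\bar e^{\,2}+m\alpha_1\delta_m^2 .
\end{align*}
By continuity, $\inner{A_i}{\vartheta}<\inner{A_o}{\vartheta}$ for all such $i,o$ and all feasible $\vartheta$ near $L(\theta^J)$. For these $\vartheta$, the $m$ smallest losses belong to some $J'\in\calJ$. Lemmas~\ref{lem:weights} and~\ref{lem:fixed} give, for every feasible $b$,
\[
h(b,\vartheta)\ge h(\one_{J'},\vartheta)\ge F_{J'}(\theta^{J'})\ge F_J(\theta^J)=h(\one_J,L(\theta^J)).\qedhere
\]
\end{proof}

\subsection{Choosing $m$}

The printed regularizer suffices when $r-m$ is at most a small constant times $\sqrt{m\log p}/\log m$. A small fraction $\varepsilon$ of the clean samples may also be discarded, provided that \eqref{eq:tuning} holds. In that case $N$ is of order $\sqrt{m\log p}+m\varepsilon\log(1/\varepsilon)$, and $\lambda$ and $\delta_m$ grow with it. A crude lower bound on $r$ is not enough, as we show next.

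\section{Validation on explicit instances}\label{sec:examples}

Throughout this section the clean $X_{ij}$ and $e_i$ are independent uniform signs, so that $\Sigma=I$ and $\sigma=\sigma_e=\kappa=\alpha_1=\alpha_2=1$. We take $k=M=1$, $p=m\to\infty$ and $\lambda=64\sqrt{m\log p}$. Then $\delta_m=6\lambda/m\to0$, and all hypotheses of the printed theorem hold for large $m$. Unless stated otherwise, $\theta^*=(1,0,\dots,0)^T$. Each conclusion holds with probability tending to one.

\begin{example}[Discarding clean samples]\label{ex:trim}
Let $n=r=3m$, so there are no outliers. Each $y_i$ is zero with probability $1/2$, so at least $m$ responses vanish. Selecting them, with $\vartheta=L(0)$, gives the value $\lambda$. Every other feasible $\vartheta$ has $\lambda\|\vartheta\|_1>\lambda$. Hence $\widehat\theta=0$, its support is wrong, and its error is $1>\delta_m$. This refutes the printed theorem.

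The failure begins much earlier. Let $n=r=m+q$ with $18\lambda<q\le m/2$, and put $\xi_i=e_iX_{i1}$. By Chebyshev's inequality we may assume $|\sum_{i\le r}\xi_i|\le q/8$. For $t\le1$,
\[
F_J\big((1-t)\theta^*\big)=m(1+t^2)+2t\sum_{i\in J}\xi_i+\lambda(2-t)^2 .
\]
If $|t|\le\delta_m$, this is at least $m-\frac94q\delta_m+\lambda(2-\delta_m)^2$ for every $J$. Now take $t=q/m>3\delta_m$ and discard $q$ of the at least $m/2$ samples with $\xi_i=1$. The value is at most $m-\frac34q^2/m+\lambda(2-t)^2$, which is strictly smaller. By Lemma~\ref{lem:weights}, no solution has property 2. So $r-m=O(\lambda)$ is necessary, and \eqref{eq:tuning} asks for this up to a logarithm.
\end{example}

The original proof misses this effect because it applies concentration bounds for a fixed set to the optimal set $J$, which depends on the data.

\begin{example}[The loss gap]\label{ex:gap}
Let $r=m$ be even. Add $m/2$ outliers, each with $X_o=(0,1,\dots,1)^T$ and $y_o=t:=\frac12\sqrt{m/\lambda}$. Then $\rho=t^2-1$ has order $\sqrt{m/\log m}$. The gaps required in Theorem~\ref{thm:main}(b) and in the original proof are $O(\log m)$, so both are met.

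With $v=tX_o/(p-1)$, the vector $\theta^*+v$ fits all outliers exactly. Select them together with the first $m/2$ clean samples. Since $\E\inner{X_i}{v}^2=t^2/(p-1)\to0$, the clean samples contribute $m/2+o(m)$ in probability. The penalty is $\lambda(2+t)^2=m/4+o(m)$, so the total is $3m/4+o(m)$.

On the other hand, the only feasible $b$ that avoids the outliers is $\one_J$ with $J=\{1,\dots,m\}$. By Lemmas~\ref{lem:conc} and~\ref{lem:fixed}, its best value is
\[
F_J(\theta^J)\ge m-2m\|w^J\|_\infty\|\theta^J-\theta^*\|_1\ge m-\lambda\delta_m/2=m-o(m).
\]
Thus every solution puts weight on an outlier, and the local minimizer in (b) is not global. Here $B=\bar e=1$, so the threshold in (a) is $(4+o(1))m/\lambda$. The failure occurs at $\rho=(\frac14+o(1))m/\lambda$, so that threshold is sharp up to a factor $16+o(1)$.
\end{example}

\citet{bh23} already note that $m$ outliers following a second linear model can defeat this kind of estimator. Example~\ref{ex:gap} needs only $m/2$ of them and satisfies their gap condition.

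\begin{example}[Weak signals and ties]
Let $n=r=m$ and $\theta^*=(\lambda/(2m),0,\dots,0)^T$, so that $\theta_1^*=\delta_m/12$. The entries of $G^J$ lie in $[-1,1]$, and \eqref{eq:good} gives $\|w^J+G^J\theta^*\|_\infty\le3\lambda/(4m)$. Hence $F_J(\theta)\ge F_J(0)+\frac\lambda2\|\theta\|_1$, and $\widehat\theta=0$. Equality of supports therefore needs a minimum signal of order $\delta_m$ here. A condition of this kind is mentioned after the printed theorem, but is not among its hypotheses.

Finally, return to $\theta^*=(1,0,\dots,0)^T$ and let $n=r=m+1$. At a solution, the loss of sample $i$ depends only on $\xi_i=e_iX_{i1}$. The discarded sample thus ties with a selected one, and giving both the weight $1/2$ yields a fractional solution.
\end{example}

\paragraph{Concluding remarks.} Problem \eqref{eq:P} is a trimmed lasso with a squared penalty, and its recovery guarantee follows from a vector witness and a union bound. Our result on global minimizers does not supply an efficient algorithm for finding them. We also leave open whether the bound on $r-m$ can be relaxed for particular noise laws, such as the Gaussian.

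\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}
\bibitem[Alfons et~al.(2013)]{acg13} A.~Alfons, C.~Croux and S.~Gelper. Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Ann. Appl. Stat.} 7:226--248, 2013.
\bibitem[Barik and Honorio(2022)]{bh22} A.~Barik and J.~Honorio. Sparse mixed linear regression with guarantees: Taming an intractable problem with invex relaxation. \emph{ICML}, PMLR 162:1627--1646, 2022.
\bibitem[Barik and Honorio(2023)]{bh23} A.~Barik and J.~Honorio. Outlier-robust estimation of a sparse linear model using invexity. arXiv:2306.12678, 2023.
\bibitem[Bhatia et~al.(2015)]{bjk15} K.~Bhatia, P.~Jain and P.~Kar. Robust regression via hard thresholding. \emph{NeurIPS}, 2015.
\bibitem[Chen et~al.(2013)]{ccm13} Y.~Chen, C.~Caramanis and S.~Mannor. Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725, 2013.
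\bibitem[Hanson(1981)]{han81} M.~A. Hanson. On sufficiency of the Kuhn--Tucker conditions. \emph{J. Math. Anal. Appl.} 80:545--550, 1981.
\bibitem[Maurya et~al.(2026a)]{mbh26a} D.~Maurya, A.~Barik and J.~Honorio. Robust estimation of a sparse linear model: Provable guarantees with non-convexity. \emph{AISTATS}, PMLR 300:523--531, 2026.
\bibitem[Maurya et~al.(2026b)]{mbh26b} D.~Maurya, A.~Barik and J.~Honorio. Provable guarantees for robust feature selection in sparse linear models in high-dimensions. \emph{UAI}, PMLR 337:4381--4426, 2026.
\bibitem[Nishioka(2025)]{nis25} A.~Nishioka. Revisiting invex functions: Explicit kernel constructions and characterizations. arXiv:2510.05523, 2025.
\bibitem[Ravikumar et~al.(2011)]{rwry11} P.~Ravikumar, M.~J. Wainwright, G.~Raskutti and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5:935--980, 2011.
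\bibitem[Rousseeuw(1984)]{rou84} P.~J. Rousseeuw. Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79:871--880, 1984.
\bibitem[van~de Geer and B\"uhlmann(2009)]{vdgb09} S.~van~de Geer and P.~B\"uhlmann. On the conditions used to prove oracle results for the Lasso. \emph{Electron. J. Stat.} 3:1360--1392, 2009.
\bibitem[Wainwright(2009)]{wai09} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55:2183--2202, 2009.
\bibitem[Yang et~al.(2018)]{yla18} E.~Yang, A.~C. Lozano and A.~Aravkin. A general family of trimmed estimators for robust high-dimensional data analysis. \emph{Electron. J. Stat.} 12:3519--3553, 2018.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:conc}}

Since $\alpha_1\le\Sigma_{jj}\le\sigma^2$ for $j\in S$, condition \eqref{eq:tuning} gives $m\ge128N$. Consequently,
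\[
d\le N\le m/128,\qquad r\le129m/128,\qquad\log p\le N^2/m\le N/128 .
\]
Consider the at most $2p^2$ sequences $(Z_i)_{i\le r}$ given by $Z_i=e_iX_{ij}/(\sigma\sigma_e)$ or $Z_i=(X_{ij}X_{il}-\Sigma_{jl})/\sigma^2$. In each case $Z_i=UV-\E UV$, where $U$ and $V$ are sub-Gaussian with parameter $1$.

For an independent standard normal $\gamma$, we have $\E\exp(U^2/4)=\E\exp(\gamma U/\sqrt2)\le\E\exp(\gamma^2/4)=\sqrt2$, and likewise for $V$. Since $|UV|\le(U^2+V^2)/2$, Cauchy--Schwarz gives $\E\exp(|UV|/4)\le\sqrt2$. For $|t|\le1/4$, comparing power series yields
\[
\E\exp(tUV)\le1+t\,\E UV+16t^2(\sqrt2-1)\le\exp(t\,\E UV+7t^2).
\]
Hence, for a fixed set $T$ of clean indices and $0\le t\le1/4$,
\[
\mathbf P\Big(\Big|\sum_{i\in T}Z_i\Big|>x\Big)\le2\exp(7|T|t^2-tx).
\]
We use this bound twice.
\begin{itemize}
\item For $T=\{1,\dots,r\}$, take $x=10N$ and $t=2N/(3r)$. The bound is $2\exp(-32N^2/(9r))\le2p^{-3}$.
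\item There are at most $\exp(d(1+\log\frac rd))\le\exp(N)$ sets with $|T|\le d$. With $x=6N$ and $t=1/4$, their total failure probability is at most $2\exp(N+\frac7{16}N-\frac32N)\le2p^{-8}$.
\end{itemize}
With probability at least $1-8/p$, none of these events occurs for any of the sequences. Every $J\in\calJ$ omits fewer than $d$ clean indices, so $|\sum_{i\in J}Z_i|\le16N$. Singletons give $|Z_i|\le6N$. By \eqref{eq:tuning}, these bounds imply the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}

Write $G=G^J$ and $w=w^J$. For $v$ supported in $S$, A\ref{as:pd} and \eqref{eq:good} give
\begin{equation}\label{eq:curv}
v^TGv\ge\alpha_1\|v\|_2^2-\frac{\alpha_1}{8k}\|v\|_1^2\ge\tfrac78\alpha_1\|v\|_2^2 .
\end{equation}
Let $\theta$ minimize $F_J$ among vectors supported in $S$, and put
\[
\Delta=\theta-\theta^*,\qquad u=w-G\Delta,\qquad\mu=\frac\lambda m(1+\|\theta\|_1).
\]
Optimality says that $u_S=\mu z$, where $z$ is a subgradient of the $\ell_1$-norm at $\theta_S$.

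\paragraph{The error.} Let $\mu_0=\min\{\mu,(1+M)\lambda/m\}$, so that $\mu_0\ge\lambda/m$. Then
\[
-u^T\Delta\le\mu(\|\theta^*\|_1-\|\theta\|_1)\le\mu_0\|\Delta\|_1,
\]
because either $\mu=\mu_0$ or the middle term is negative. Together with \eqref{eq:good} and \eqref{eq:curv}, this gives
\[
\tfrac78\alpha_1\|\Delta\|_2^2\le\Delta^TG\Delta=w^T\Delta-u^T\Delta\le\tfrac54\mu_0\sqrt k\,\|\Delta\|_2 .
\]
Hence $\|\Delta\|_2\le10\mu_0\sqrt k/(7\alpha_1)\le\delta_m$, and the bound on $m\Delta^TG\Delta$ follows from the same display. We also obtain $\|\Delta\|_1\le10k\mu/(7\alpha_1)$.

\paragraph{The coordinates outside $S$.} Put $g=u+\Sigma\Delta=w-(G-\Sigma)\Delta$. By \eqref{eq:good},
\[
\|g\|_\infty\le\big(\tfrac14+\tfrac{10}{56}\big)\kappa\mu=\tfrac37\kappa\mu .
\]
Since $\Delta$ is supported in $S$, we have $u_{S^c}=g_{S^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}(g_S-\mu z)$. So A\ref{as:inc} gives
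\[
\|u_{S^c}\|_\infty\le2\|g\|_\infty+(1-\kappa)\mu\le(1-\kappa/7)\mu .
\]
For every $v\in\real^p$, it follows that
\[
\frac{F_J(\theta+v)-F_J(\theta)}m\ge v^TGv-2u^Tv+2\mu\big(z^Tv_S+\|v_{S^c}\|_1\big)\ge v^TGv+\tfrac27\kappa\mu\|v_{S^c}\|_1 .
\]
By \eqref{eq:curv}, the right side is positive unless $v=0$. Thus $\theta^J:=\theta$ is the unique minimizer of $F_J$ on $\real^p$.

\paragraph{The rank.} By Lemma~\ref{lem:lift}, $L(\theta^J)$ minimizes $h(\one_J,\cdot)$. By the same lemma, any minimizer has vector part $\theta^J$, and its matrix $D\succeq0$ satisfies $\inner GD=0$ and $D_{jj}=0$ for $j\notin S$. The second condition confines $D$ to $S\times S$. There $G$ is positive definite by \eqref{eq:curv}, so the first condition forces $D=0$. \qed

\end{document}
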